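\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\ov}{\mathrm{ov}}
\newcommand{\loc}{\mathrm{loc}}

\title{\LARGE \bf Limits of Scalable Planning in Multi-Agent MDPs\\ with a Shared Environment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multi-agent Markov Decision Processes (MMDPs) for tracking and patrolling include an environment that the agents observe but do not control. When there is no such environment, independent transitions and a submodular reward allow half of the optimal reward to be obtained in polynomial time. We prove that this guarantee collapses once an environment is present. For $m$ agents and every $\epsilon>0$, it is PSPACE-hard to approximate the optimal average reward within a factor $m^{1-\epsilon}$. This holds under full observation, exact transition independence, and ergodicity, with a reward that is the rank function of an efficiently computable matroid. The exponent is optimal, since planning for a single agent gives a factor $m$. Unless PSPACE equals MA, polynomial-size controllers that improve the exponent do not even exist in general. We also treat rewards that count covered targets. For these, the value of the best local policy is NP-hard to approximate within $m^{1-\epsilon}$, and the Exponential Time Hypothesis rules out any constant-factor approximation of the centralized optimum.
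\end{abstract}

\section{Introduction}
\label{sec:intro}
Teams of robots or sensors that track targets, patrol an area, or respond to random demand are commonly described by Multi-agent Markov Decision Processes (MMDPs). The joint state space of such a team is exponential in the number of agents $m$. The central algorithmic question is which assumptions permit planning in time polynomial in $m$ with a guarantee on the reward.

The standard answer combines two assumptions. Under \emph{transition independence} (TI), each agent's motion depends only on its own state and action \cite{becker}. Under \emph{submodularity}, each agent contributes less as other agents are added. Together they lead to $1/2$-optimality guarantees \cite{kumar,chen}. Sahabandu, Niu, Clark, and Poovendran \cite{source} asked how far such guarantees extend. They bounded the performance of local search when each agent's transitions can be changed by at most $\delta$ by the other agents.

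The model in \cite{source} has one more component. It is an environment state $s_0$, such as the position of a target, which evolves on its own and on which rewards and policies may depend. The analysis in \cite{source} does not track $s_0$, and the models in \cite{chen,zolfi} do not contain it. Yet agents that react to a common environment become correlated even when $\delta=0$. The environment also cannot be treated as one more agent, because a target \emph{increases} the value of a tracker, which violates submodularity.

This paper determines the approximability of the model with an environment. Our contributions are the following.
\begin{itemize}
\item We prove that the optimal reward of a TI-MMDP with submodular rewards is PSPACE-hard to approximate within $m^{1-\epsilon}$ (Theorem \ref{thm:main}). A factor $m$ is achievable. To our knowledge, the best earlier lower bound was the constant $e/(e-1)$ inherited from maximum coverage \cite{feige}.
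\item We show that unlimited offline computation does not help. Unless $\mathrm{PSPACE}=\mathrm{MA}$, controllers of polynomial size cannot guarantee a fraction $m^{-1+\epsilon}$ of the optimum, even if they are centralized and have memory (Corollary \ref{cor:controllers}).
\item For rewards that count covered targets, we prove that the local policy problem posed in \cite{source} is NP-hard to approximate within $m^{1-\epsilon}$ (Theorem \ref{thm:local}). Under the Exponential Time Hypothesis (ETH), the centralized optimum of a size-$N$ instance with such rewards cannot be efficiently approximated within $2^{(\log N)^{1-\epsilon}}$ (Theorem \ref{thm:coverage}).
\end{itemize}
All of our instances have $\delta=0$, so the results apply to $\delta$-dependent MMDPs for every $\delta$.

Section \ref{sec:related} reviews earlier work, and Section \ref{sec:background} collects the tools we use. Section \ref{sec:formulation} gives the model and a general reduction. Section \ref{sec:hardness} proves the main theorem. Section \ref{sec:coverage} treats coverage rewards, and Section \ref{sec:conclusion} concludes.

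\section{Related Work}
\label{sec:related}
Submodular rewards were introduced into TI planning in \cite{kumar}, and the TI assumption was relaxed in \cite{source}. For decoupled dynamics and a finite horizon, Chen et al.\ \cite{chen} obtain a $1/2$-approximation in polynomial time. This was extended to trajectory rewards of bounded curvature in \cite{zolfi}. Rewards that are submodular over whole trajectories are difficult already for one agent \cite{prajapat,rohwedder}. Our rewards are additive over time, so any fixed number of agents can be handled exactly in polynomial time.

Known hardness results for related problems rely on features that our model lacks. These include partial observation \cite{bernstein}, a shared constraint on the actions \cite{pt}, and hidden correlated states \cite{golovin}. The closest result on information is due to Fujii \cite{fujii}. In one-shot problems with submodular welfare, he shows that players who see only their own types retain a fraction $1-1/e$ of the optimum for independent types, and $\Theta(1/\sqrt m)$ for correlated types. Our main theorem concerns a planner who sees everything.

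Our proofs build on several existing techniques. Interactive proofs \cite{lfkn,shamir,shen} were applied to the hardness of stochastic optimization in \cite{cfls}, and small-memory verifiers that keep linear fingerprints appear in \cite{cty}. Balcan and Harvey \cite{bh} constructed matroids that have low rank on a prescribed expanding family of sets. Dobzinski and Vondr\'ak \cite{dv} used list decoding to make hard submodular functions explicit. We combine these ideas with the expanders of \cite{guv}, and for coverage rewards we use an identity from private information retrieval \cite{dg,lvw}. The new elements are the use of the agents' states as a code for the history of the environment, the multi-stage set family that gives the optimal exponent, and an embedding that preserves exact transition independence.

\section{Background and Preliminaries}
\label{sec:background}
We recall the facts we need about submodular functions, interactive proofs, and codes.

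\subsection{Submodularity and Matroids}
A function $f:2^E\to\mathbb{R}$ is \emph{submodular} if
$$f(X)+f(Y)\ge f(X\cup Y)+f(X\cap Y)$$
for all $X,Y\subseteq E$. It is a \emph{matroid rank function} if it is also monotone and integer-valued, with $0\le f(X)\le |X|$. A submodular function can be minimized in polynomial time from its values \cite{gls}.

\begin{lemma}[\cite{ccpv}; see also {\cite[Sec.~2.3]{fujii}}]
\label{lem:gap}
Let $f\ge0$ be monotone and submodular. Let $x_1,\ldots,x_m$ be random elements of disjoint subsets of $E$, and let $x_1',\ldots,x_m'$ be independent with the same marginals. Then
$$\mathbf{E}f(\{x'_1,\ldots,x'_m\})\ge(1-1/e)\,\mathbf{E}f(\{x_1,\ldots,x_m\}).$$
\end{lemma}

For an indexed family $\cJ$ of finite sets, let $U(\cJ)$ be its union. Its \emph{overlap} is
$$\ov(\cJ)=\sum_{D\in\cJ}|D|-|U(\cJ)|.$$
An element that lies in $k\ge1$ members contributes $k-1$. Hence enlarging the members cannot decrease the overlap.

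\subsection{Interactive Proofs}
Deciding whether a quantified Boolean formula (QBF) is true is PSPACE-complete. We use a variant of the protocol of Shamir and Shen \cite{shamir,shen} in which the verifier has very little memory and postpones one test.

\begin{lemma}
\label{lem:ip}
From a QBF $\Psi$ of size $n$ and a finite field $\F$, one can construct in polynomial time a protocol with the following properties. It has $T=n^{O(1)}$ rounds, with $T$ independent of $\F$. In round $j$ the prover sends $O(1)$ field elements, and then a uniform coin $h[j]\in\F$ is revealed. A deterministic verifier, which knows the round number and stores $O(1)$ field elements, reads these and outputs $v\in\F\cup\{\bot\}$. There is a fixed list of at most $T$ index pairs $(\alpha_k,\gamma_k)$ such that, with
$$v^*(h)=\sum_k h[\alpha_k]\,h[\gamma_k],$$
\begin{itemize}
\item if $\Psi$ is true, some prover always achieves $v=v^*(h)$;
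\item if $\Psi$ is false, every prover achieves $v=v^*(h)$ with probability at most $3T/|\F|$.
\end{itemize}
\end{lemma}

The proof is in the appendix.

\subsection{Codes and Matching Vectors}
The next lemma packages known properties of Parvaresh--Vardy codes \cite{pv,guv}. We derive it in the appendix.

\begin{lemma}
\label{lem:code}
Fix a positive integer $c$. Let $q>c$ be a power of two, let $L\le q$, and let $\Omega$ be a set with $|\Omega|\le q^c$. In time $q^{O(1)}$ one can construct an $\F_2$-vector space $Z$ of size $q^{(c+1)(c+4)}$ and linear maps $g_p:\F_2^L\to Z$, $p\in\Omega$, whose graphs $G_h=\{(p,g_p(h)):p\in\Omega\}$ satisfy the following.
\begin{itemize}
\item[(a)] The graphs of any $j\le q^c$ distinct strings have overlap at most $jq^3$.
\item[(b)] Given $Y\subseteq\Omega\times Z$ with $|Y|\le q^c$, all $h$ with $|G_h\cap Y|>q^3$ can be listed in time $q^{O(1)}$.
\end{itemize}
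\end{lemma}

The last tool is needed only for Theorem \ref{thm:coverage}.

\begin{lemma}[\cite{grolmusz}; see also \cite{dg}]
\label{lem:mv}
For every $k$ one can compute, in time $2^{O(k)}$, vectors $u_j,v_j\in\mathbb{Z}_6^d$ for $j=1,\ldots,2^k$, with $d=2^{O(\sqrt k\log k)}$, such that $\langle u_j,v_j\rangle=0$ and $\langle u_j,v_l\rangle\in\{1,3,4\}$ for $j\ne l$.
\end{lemma}

By appending a coordinate equal to $1$ to each $u_j$ and $0$ to each $v_j$, we may assume that $u_j\not\equiv0\pmod 2$.

\section{Problem Formulation and Proposed Reduction}
\label{sec:formulation}
We define the planning problem and record what is achievable. We then give the reduction that all of our lower bounds use.

\subsection{System Model and Problem Formulation}
Following \cite{source}, a TI-MMDP has states $S=S_0\times S_1\times\cdots\times S_m$, actions $A=A_1\times\cdots\times A_m$, and transition probabilities
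$$P(s,a,s')=P_0(s_0,s_0')\prod_{i=1}^m P_i(s_i,a_i,s_i').$$
Here $S_0$ is the state space of the environment. The reward is
$$R(s,a)=R_{s_0}\big(\{(i,s_i,a_i):i=1,\ldots,m\}\big),$$
where each $R_{s_0}$ is a monotone submodular function on the set of all triples $(i,s_i,a_i)$, with $R_{s_0}(\emptyset)=0$. This implies submodularity in the actions at each fixed state, which is the assumption in \cite{source}.

We speak of a \emph{coverage reward} if, for each $s_0$, every triple covers at most one target and $R_{s_0}$ counts the distinct targets covered. This is the form of the multi-robot reward in \cite{source} when the robots are perfectly effective.

An instance consists of the tables $P_0,\ldots,P_m$ and a circuit that evaluates $R_{s_0}$. For coverage rewards the circuit is replaced by a table of covered targets. We write $N$ for the size of the instance. As in \cite{source}, every stationary policy is assumed to induce an ergodic chain.

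Let $J(\pi)$ be the long-run average reward of a policy $\pi$. Let $J^*$ be its maximum over all centralized, history-dependent policies. This maximum is attained by a stationary policy $S\to A$. Let $J^{\loc}$ be the maximum over \emph{local} policies $\pi_i:S_0\times S_i\to A_i$. Our results hold whether or not local policies may randomize.

Two guarantees follow from standard arguments.

\begin{proposition}
\label{prop:upper}
(i) A local policy with $J(\pi)\ge J^*/m$ can be computed in polynomial time. (ii) From any known initial state, there is a policy with $J(\pi)\ge(1-1/e)J^*$ in which each agent observes only the history of $s_0$ and of its own state.
\end{proposition}

\emph{Proof:} Let $\pi^*$ be an optimal stationary policy. Agent $i$ can play its part of $\pi^*$ alongside privately simulated copies of the other agents. Conditioned on the trajectory of the environment, its triple $(i,s_i,a_i)$ at any time then has the same distribution as under $\pi^*$. If all agents do this, their triples are conditionally independent, and Lemma \ref{lem:gap} gives (ii).

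Let $J_i$ be the optimal value of the MDP on $S_0\times S_i$ with reward $R_{s_0}(\{(i,s_i,a_i)\})$. The same simulation and subadditivity give $J^*\le\sum_iJ_i$. Solving these $m$ small MDPs yields a local policy with reward at least $\max_iJ_i$. \hfill$\square$

Part (ii) shows that a lack of communication costs only a constant factor when computation is unrestricted. We will show that part (i) is nearly the best that can be done efficiently.

\subsection{Proposed Reduction}
It is easier to design instances in which the agents are automata that read a common random input.

\begin{definition}
\label{def:team}
A \emph{driven team} has a horizon $H$ and independent letters $\sigma_1,\ldots,\sigma_H$, each uniform on a finite alphabet. Agent $i$ starts in a fixed state $x_{i,0}$. After $\sigma_j$ is revealed, it chooses an action $a_{i,j}$ and moves to $x_{i,j}=\Delta_{i,j}(x_{i,j-1},\sigma_j,a_{i,j})$. The final states lie in a set $E$, and the payoff is $f(\{x_{1,H},\ldots,x_{m,H}\})$ for a matroid rank function $f$ on $E$.
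\end{definition}

Let $W^*$ be the best expected payoff when $a_{i,j}$ may depend on $\sigma_1,\ldots,\sigma_j$. Let $W^{\loc}$ be the best expected payoff when it may depend only on $(i,j,x_{i,j-1},\sigma_j)$.

A driven team is not transition independent, since the letters enter the agents' dynamics. The next lemma removes this dependence. Each agent copies the environment through its own actions, and a running hash makes a false copy almost impossible to repair.

\begin{lemma}
\label{lem:embed}
From the tables of a driven team and a circuit for $f$, one can construct in polynomial time a TI-MMDP with $m$ agents such that
$$|(3H+1)J^*-W^*|\le1,\quad |(3H+1)J^{\loc}-W^{\loc}|\le1.$$
All of its transition probabilities are positive, and each $R_{s_0}$ is a matroid rank function. If $f(X)=|X|$, the reward is a coverage reward.
\end{lemma}

\emph{Proof:} We first build a \emph{base process} that has some zero transition probabilities. Choose a prime $Q\ge18mH$ that exceeds all alphabet sizes, and regard letters as elements of $\F_Q$.

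\emph{Environment.} The environment cycles through levels $0,\ldots,3H$, and its states have the form $(k;\sigma,\kappa,\mu,\tau)$. The only state at level $0$ is $e_0=(0;0,0,0,0)$. At level $3j$ the letter $\sigma$ belongs to the alphabet of $\sigma_j$, and at other levels it is $0$. From $(k;\sigma,\kappa,\mu,\tau)$ with $k<3H$, the environment draws $\sigma'$ and $\kappa',\mu'\in\F_Q$ uniformly and independently. It moves to the \emph{successor} $(k+1;\sigma',\kappa',\mu',\tau')$, where
\begin{equation}
\label{eq:hash}
\tau'=\mu+\sigma\kappa'+\kappa(\kappa')^2+\tau(\kappa')^3.
\end{equation}
From level $3H$ it returns to $e_0$.

\emph{Agents.} The state of agent $i$ is either \emph{lost} or a pair $(\tilde e,x)$. Here $\tilde e\in S_0$ is its \emph{copy} of the environment, and $x$ is a state of its automaton after $\lfloor k/3\rfloor$ letters, where $k$ is the level of $\tilde e$. The action \emph{restart} leads to $(e_0,x_{i,0})$. Every other action is a pair $(e,a)$ with $e\in S_0\setminus\{e_0\}$. If $e$ is a possible successor of $\tilde e$, the agent moves to $(e,x')$. Here $x'=\Delta_{i,j}(x,\sigma,a)$ if $e$ has level $3j$ and letter $\sigma$, and $x'=x$ at other levels. In all remaining cases the agent becomes lost. These transitions do not depend on $s_0$.

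\emph{Reward.} The reward is zero unless $s_0$ has level $3H$. In that case, map a triple $(i,s_i,a_i)$ to $x'$ if its next base state is $(s_0,x')$, and discard it otherwise. Let $R_{s_0}(X)$ be the value of $f$ on the image of $X$. This is a matroid rank function, and it is a coverage reward if $f(X)=|X|$.

\emph{One cycle.} Start at level $0$ with arbitrary agent states, and let $e_0,\ldots,e_{3H}$ be the states of the environment. Call an agent \emph{faithful} if its copy after acting at level $k$ equals $e_k$ for all $k$. Faithful agents can implement any strategy of the driven team. They can therefore earn $W^*$, and they can earn $W^{\loc}$ with a local policy.

Conversely, suppose an agent is lost or has a wrong copy after acting at level $k$. Its next copy is right only if $e_{k+1}$ is a successor of the wrong copy. This requires two distinct polynomials of the form \eqref{eq:hash} to agree at the fresh point $\kappa'$, which has probability at most $3/Q$. Unfaithful agents thus add at most $9mH/Q\le1/2$ to the expected reward.

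Give each agent a \emph{shadow} that runs its automaton on the true letters, using the components $a$ of the agent's actions (or a default action on a restart). A faithful agent ends in the same state as its shadow. The shadows follow a randomized strategy of the driven team. Hence the expected reward at level $3H$ is at most $W^*+1/2$.

For a local policy, let the shadow in state $x$ instead use the action that $\pi_i$ selects at $s_0=e_{3j}$ and $s_i=(e_{3j-1},x)$. This again agrees with the agent while the agent is faithful. The pair $(e_{3j-1},e_{3j})$ is determined by $\sigma_j$ and
$$\omega_j=(\kappa_{3j-1},\mu_{3j-1},\tau_{3j-1},\kappa_{3j},\mu_{3j}).$$
Since $\tau_{3j-1}$ is masked by the fresh value $\mu_{3j-2}$, the variables $\omega_1,\sigma_1,\ldots,\omega_H,\sigma_H$ are mutually independent. After conditioning on the $\omega_j$ and on any private randomness, the shadows follow a strategy allowed in $W^{\loc}$. The expected reward is then at most $W^{\loc}+1/2$.

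\emph{Positivity.} At each step, let each of the $m+1$ components independently jump with probability
$$\beta=\frac{1}{2m(m+1)(3H+1)^2}.$$
An agent jumps to a uniform state. The environment jumps to a uniform state of a uniform level, so level $0$ has long-run frequency $1/(3H+1)$. From any history, couple this process with the base process for $3H$ steps. The expected rewards at the last step differ by at most $3Hm(m+1)\beta\le 1/(2(3H+1))$. The base reward at that step is zero unless the coupling began at level $0$. Averaging over the starting time gives both inequalities. \hfill$\square$

\section{Hardness Analysis}
\label{sec:hardness}
We would like each agent to act as the prover of Lemma \ref{lem:ip} and to be paid only if $v=v^*(h)$. Neither an agent nor the environment can store the coins $h$. The team can store them if each agent keeps one symbol of an encoding of $h$. However, a payment that requires enough agents to decode $h$ is not submodular. We therefore pay every agent in a small group, and cap the reward of any large group whose symbols show its answers to be wrong.

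One run of the protocol does not suffice for the optimal exponent. Our cap exceeds $|\F|$, while our bound on the number of lucky agents exceeds $m/|\F|$, which would limit the gap to $\sqrt m$. We use several runs over a small field, and let each answer determine which symbol the agent stores next.

The analysis has three parts. We define the sets to be capped, construct the matroid, and then bound the value of the team.

\subsection{The Capped Sets}
Fix $\epsilon\in(0,1)$ and an even integer $t\ge10/\epsilon$. Given a QBF $\Psi$, let $T$ be as in Lemma \ref{lem:ip}. Let $q$ be the least power of two that exceeds both $(3T)^2$ and a sufficiently large constant depending on $t$. Put
$$\F=\F_q,\quad V=\F\cup\{\bot\},\quad m=q^{t/2},\quad \Gamma=2|V|q^3.$$
The coins of one run form a string of $L=T\log_2q\le q$ bits.

Let $E_0=\{1,\ldots,m\}$. For $k=1,\ldots,t$, apply Lemma \ref{lem:code} with $\Omega=E_{k-1}$ and a constant $c$ satisfying $q^c\ge2m|E_{k-1}|$. Call the resulting space, maps, and graphs $Z_k$, $g^k_p$, and $G^k_h$, and set $E_k=E_{k-1}\times Z_k\times V$. The constants $c$ depend only on $t$, so $E=E_t$ has polynomial size.

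Write an element of $E$ as $x=(i,z_1,v_1,\ldots,z_t,v_t)$, and let $x_{<k}$ be its prefix in $E_{k-1}$. Define $\rho_k(x)=(x_{<k},z_k)$. We say that $x$ \emph{matches} a string $h_k$ at stage $k$ if $\rho_k(x)\in G^k_{h_k}$. It is \emph{correct} at stage $k$ if in addition $v_k=v^*(h_k)$.

For a sequence of strings $w=(h_\ell,\ldots,h_t)$ with $1\le\ell\le t$, define:
\begin{itemize}
\item $B(w)$, the elements that match at stage $\ell$ and are correct at all later stages;
\item $C(w)$, the elements that are correct at stages $\ell,\ldots,t$;
\item $D(w)=B(w)\setminus C(w)$.
\end{itemize}
The sets to be capped form the family $\mathcal{D}$ of all $D(w)$, indexed by $w$.

Arrange the sequences in a tree. The root is the empty sequence, with $C(\emptyset)=E$, and the children of $u=(h_{k+1},\ldots,h_t)$ are the sequences $(h,u)$. An element of $C(u)$ is determined by $(x_{<k},z_k,v_k)$, and these values are arbitrary. Hence $\rho_k$ is exactly $|V|$-to-one from $C(u)$ onto $E_{k-1}\times Z_k$, and
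\begin{equation}
\label{eq:tree}
B(h,u)=\{x\in C(u):\rho_k(x)\in G^k_h\}.
\end{equation}

\begin{lemma}
\label{lem:overlap}
Let $\cJ$ have at most $2m$ distinctly indexed members, each of the form $D(w)$, or $C(w)$ with $w$ of length $t$. Then $\ov(\cJ)\le\Gamma|\cJ|$.
\end{lemma}

\emph{Proof:} Attach each member to its node $w$, and keep only these nodes and their ancestors. Let $U_w$ be the union of the members attached to $w$ or to its descendants. By \eqref{eq:tree}, every child $w'$ of $w$ satisfies $U_{w'}\subseteq B(w')\subseteq C(w)$. The set $D(w)$ is disjoint from $C(w)$, and nodes of length $t$ have no children. The members attached to $w$ are therefore disjoint from each other and from every $U_{w'}$. Telescoping over the tree gives
$$\ov(\cJ)=\sum_w\ov\big(\{U_{w'}:w'\text{ a child of }w\}\big).$$
Let $w$ have $n_w$ children. Its term is zero if $n_w\le1$. Otherwise, enlarge each $U_{w'}$ to $B(w')$. By \eqref{eq:tree} and Lemma \ref{lem:code}(a), the term is at most $|V|q^3n_w$. The tree has at most $|\cJ|$ leaves, so $\sum_{w:n_w\ge2}n_w\le2|\cJ|$. \hfill$\square$

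The family $\mathcal{D}$ is exponentially large, but its relevant members can be found by decoding the stages in reverse order.

\begin{lemma}
\label{lem:decode}
Given $X\subseteq E$ and $\cJ\subseteq\mathcal{D}$ with $|X|,|\cJ|\le m$, put $Y=X\cup U(\cJ)$. All $w$ with $|D(w)\cap Y|\ge2\Gamma$ can be listed in polynomial time.
\end{lemma}

\emph{Proof:} For $u=(h_{k+1},\ldots,h_t)$ with $1\le k\le t$, let $Y_u=\rho_k(Y\cap C(u))$. We first bound the contribution to $Y_u$ of a member $D(w')\in\cJ$, where $w'$ begins at stage $\ell'$.
\begin{itemize}
\item If $\ell'\le k$, then $\rho_k(D(w'))$ lies in one graph, which has $|E_{k-1}|$ points.
\item If $\ell'>k$ and $w'$ is a suffix of $u$, then $D(w')\cap C(u)=\emptyset$.
\item Otherwise $w'$ and $u$ differ at some stage $k'>k$. The map $\rho_{k'}$ is injective on $C(u)$ and sends $D(w')\cap C(u)$ into the intersection of the graphs of two distinct strings. This intersection has at most $2q^3\le|E_{k-1}|$ points.
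\end{itemize}
Thus $|Y_u|\le m+m|E_{k-1}|$, and Lemma \ref{lem:code}(b) applies to $Y_u$.

Now suppose that $|D(w)\cap Y|\ge2\Gamma$ and that $(h_k,u)$ is a suffix of $w$. Then $D(w)\subseteq B(h_k,u)$, so
$$|G^k_{h_k}\cap Y_u|\ge2\Gamma/|V|>q^3.$$
Hence $h_k$ appears in the list for $Y_u$. Starting at the root and extending each node by its list therefore reaches $w$. This search has polynomial branching and constant depth $t$. Each candidate is checked by enumerating $E$. \hfill$\square$

\subsection{The Reward Function}
For $X\subseteq E$ and $\cJ\subseteq\mathcal{D}$, define
\begin{align}
\Phi(X,\cJ)&=|X\cup U(\cJ)|-\sum_{D\in\cJ}(|D|-4\Gamma)\label{eq:phi1}\\
&=|X\setminus U(\cJ)|+4\Gamma|\cJ|-\ov(\cJ),\label{eq:phi2}
\end{align}
and let
$$f(X)=\min\Big\{m,\ \min_{|\cJ|\le m}\Phi(X,\cJ)\Big\}.$$
This is the construction of \cite{bh}, written as a rank function and applied to $\mathcal{D}$.

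\begin{lemma}
\label{lem:matroid}
The function $f$ is a matroid rank function. It satisfies $f(D(w))\le4\Gamma$ for all $w$, and $f(C(w))=m$ for all $w$ of length $t$.
\end{lemma}

\emph{Proof:} By \eqref{eq:phi2} and Lemma \ref{lem:overlap}, $\Phi(X,\cJ)\ge3\Gamma|\cJ|$ whenever $|\cJ|\le2m$. It follows that $f\ge0$, and that $\Phi(X,\cJ)\ge f(X)$ for all $|\cJ|\le2m$. The function $f$ is integer-valued and monotone, and $\cJ=\emptyset$ gives $f(X)\le|X|$.

If $f(X)=m$ or $f(Y)=m$, the submodular inequality follows from monotonicity. Otherwise let $\cJ$ and $\cK$ attain the minima for $X$ and $Y$. By \eqref{eq:phi1}, $\Phi$ is a coverage function minus an additive function of the pair $(X,\cJ)$, and so it is jointly submodular. Therefore
\begin{align*}
f(X)+f(Y)&\ge\Phi(X\cup Y,\cJ\cup\cK)\\
&\quad+\Phi(X\cap Y,\cJ\cap\cK)\\
&\ge f(X\cup Y)+f(X\cap Y).
\end{align*}

Taking $\cJ=\{D(w)\}$ gives $f(D(w))\le4\Gamma$. If $w$ has length $t$, then $C=C(w)$ has exactly $m$ elements, so $\Phi(C,\emptyset)=m$. For $1\le|\cJ|\le m$, Lemma \ref{lem:overlap} gives
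\begin{align*}
\Phi(C,\cJ)&=m+4\Gamma|\cJ|-\ov(\cJ\cup\{C\})\\
&\ge m+4\Gamma|\cJ|-\Gamma(|\cJ|+1)\ge m.
\end{align*}
Hence $f(C)=m$. \hfill$\square$

We next show that evaluating the reward is easy, so that all of the hardness lies in planning.

\begin{lemma}
\label{lem:evaluate}
The function $f$ can be evaluated in polynomial time.
\end{lemma}

\emph{Proof:} Since $f$ is a matroid rank function bounded by $m$, the greedy algorithm reduces the problem to sets with $|X|\le m$. Start from $\cJ_0=\emptyset$. While some $D\notin\cJ_0$ satisfies $|D\cap(X\cup U(\cJ_0))|\ge2\Gamma$, add it to $\cJ_0$. Each addition raises the overlap of $\cJ_0\cup\{X\}$ by at least $2\Gamma$. After $j\le2m$ additions,
$$2\Gamma j\le\ov(\cJ_0)+|X|\le\Gamma j+m.$$
The loop therefore stops with $|\cJ_0|\le m$, and Lemma \ref{lem:decode} implements each step.

Let $|\cJ|\le m$ and $\cK=\cJ\setminus\cJ_0$. Each member of $\cK$ has fewer than $2\Gamma$ elements in $X\cup U(\cJ_0)$. By Lemma \ref{lem:overlap}, $U(\cK)$ has at least $\sum_{D\in\cK}(|D|-3\Gamma)$ elements outside that set. Then \eqref{eq:phi1} gives
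$$\Phi(X,\cJ)-\Phi(X,\cJ\cap\cJ_0)\ge\Gamma|\cK|\ge0.$$
It thus suffices to minimize the submodular function $\Phi(X,\cdot)$ over the subsets of $\cJ_0$, which takes polynomial time. \hfill$\square$

\subsection{The Value of the Team}
We now define a driven team with $t$ stages and payoff $f$. Stage $k$ runs the protocol of Lemma \ref{lem:ip}. Its coins $h_k$ are the letters, and each agent's actions are its messages as a prover. Steps that carry only a message have a constant letter.

Agent $i$ begins in state $i\in E_0$ and enters stage $k$ holding some $p\in E_{k-1}$. Its automaton runs the verifier. It also accumulates $z_k=g_p^k(h_k)$ one coin at a time, which is possible because $g_p^k$ is linear. It leaves the stage holding $(p,z_k,v_k)\in E_k$, where $v_k$ is the verifier's output. All tables have polynomial size.

\begin{lemma}
\label{lem:value}
If $\Psi$ is true, then $W^*=m$. If $\Psi$ is false, then $W^*\le4\Gamma t+1$.
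\end{lemma}

\emph{Proof:} If $\Psi$ is true, let every agent follow the successful prover. The final states form the set $C(h_1,\ldots,h_t)$, which has rank $m$.

Suppose $\Psi$ is false. Under any strategy, each final state matches the true coins at every stage. If it is not correct at every stage, it lies in $D(h_\ell,\ldots,h_t)$, where $\ell$ is its last incorrect stage. These $t$ sets have total rank at most $4\Gamma t$. Conditioned on the earlier stages, an agent is correct at a given stage with probability at most $3T/q\le q^{-1/2}$. The expected number of agents that are correct at every stage is therefore at most $mq^{-t/2}=1$. Subadditivity of $f$ completes the proof. \hfill$\square$

The main result now follows.

\begin{theorem}
\label{thm:main}
Fix $\epsilon\in(0,1)$. Given a TI-MMDP with $m$ agents and a number $\theta>0$, it is PSPACE-hard to distinguish
$$J^*\ge\theta m\qquad\text{from}\qquad J^*\le\theta m^{\epsilon}.$$
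This holds even if all transition probabilities are positive and every $R_{s_0}$ is a matroid rank function.
\end{theorem}

\emph{Proof:} Apply Lemma \ref{lem:embed} to the team above, using the circuit for $f$ provided by Lemma \ref{lem:evaluate}. Set $\theta=1/(2(3H+1))$. If $\Psi$ is true, then $J^*\ge2\theta(m-1)\ge\theta m$. If $\Psi$ is false, then, since $\Gamma=O(q^4)$ and $q$ is large,
$$J^*\le2\theta(4\Gamma t+2)\le\theta q^5\le\theta m^\epsilon.$$
The reduction runs in polynomial time for fixed $\epsilon$. \hfill$\square$

Theorem \ref{thm:main} concerns the optimal value, but its proof also limits policies. A \emph{controller} is a randomized circuit that maps its memory and the joint state to a new memory and a joint action. Recurrent neural networks of finite precision are an example.

\begin{corollary}
\label{cor:controllers}
Suppose that, for some $\epsilon\in(0,1)$, every TI-MMDP with submodular rewards has a controller of size $N^{O(1)}$ whose average reward is at least $m^{-1+\epsilon}J^*$. Then $\mathrm{PSPACE}=\mathrm{MA}$, and the polynomial hierarchy collapses.
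\end{corollary}

\emph{Proof:} Use the reduction with $\epsilon/2$. Merlin sends a controller, its memory contents, and a joint state at level $0$. Arthur simulates the base process of Lemma \ref{lem:embed} from this configuration and estimates the expected reward at level $3H$.

If $\Psi$ is false, this expectation is at most $W^*+1/2\le m^{\epsilon/2}$. If $\Psi$ is true, some controller has $(3H+1)J\ge m^\epsilon/2$. By the coupling in Lemma \ref{lem:embed}, some configuration then has expectation at least $(m^\epsilon-1)/2$. Rewards lie in $[0,m]$, so polynomially many simulations separate the two cases. \hfill$\square$

\section{Coverage Rewards}
\label{sec:coverage}
The reward in Theorem \ref{thm:main} was designed for the reduction. We now show that constant-factor guarantees also fail when the reward simply counts covered targets. We consider local policies first and centralized policies second. In both cases the driven team has payoff $f(X)=|X|$.

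\subsection{Local Policies}
\subsubsection{Construction}
We adapt the clause--variable game \cite{frs}. Take a 3-CNF formula with $M$ clauses, each on three distinct variables, and let $m=M^{\lceil2/\epsilon\rceil}$. Each agent carries a label $y\in\mathbb{Z}_m$, initially its own index. There are $r=\lceil3M\ln m\rceil$ rounds of three steps each.
\begin{enumerate}
\item The letter is a uniform clause. The agent chooses an assignment to its three variables that satisfies it.
\item The letter is a uniform position in the clause, together with uniform $\mu,\nu\in\mathbb{Z}_m$. Let $z$ be the variable in that position, and let $b$ be the value that the agent gave it. The new state is $(z,y_0,y_1)$, where $y_b=y+\mu$ and $y_{1-b}=\nu$. Everything else is erased.
\item The letter is constant. The agent chooses a bit $b'$, and its state becomes the label $y_{b'}$.
\end{enumerate}
The payoff is the number of distinct final labels.

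\subsubsection{Analysis}
An agent keeps a label of its own only while it can reproduce the erased bit $b$.

\begin{theorem}
\label{thm:local}
Fix $\epsilon\in(0,1)$. Given a TI-MMDP with a coverage reward and a number $\theta>0$, it is NP-hard to distinguish $J^{\loc}\ge\theta m$ from $J^{\loc}\le\theta m^\epsilon$. Moreover, there are such instances with $m$ arbitrarily large and $J^{\loc}\le m^{-1+\epsilon}J^*$.
\end{theorem}

\emph{Proof:} If the formula is satisfiable, let all agents answer according to one satisfying assignment. Then $b'=b$ always, all labels are shifted equally, and $W^{\loc}=m$.

Suppose the formula is unsatisfiable. Fix a strategy allowed in $W^{\loc}$, an agent, a round, and the history before that round. The pair $(y_0,y_1)$ is uniform and independent of the clause and the position. For each value of this pair, the map $z\mapsto b'$ is an assignment, and it violates some clause. Hence $b'\ne b$ with probability at least $1/(3M)$. The expected number of agents for which this never happens is at most $me^{-r/(3M)}\le1$.

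An agent for which it last happens in round $j$ ends with the label $\nu_j+\sum_{l>j}\mu_l$, which does not depend on the agent. Thus $W^{\loc}\le r+1$. For large $M$ we have $2(r+2)\le m^\epsilon$, so Lemma \ref{lem:embed} with $\theta=1/(2(3H+1))$ proves the first claim.

A strategy that remembers the letters can always choose $b'=b$. Hence $W^*=m$ for unsatisfiable formulas as well, which proves the second claim. \hfill$\square$

On these instances, two copies of the chain under a local policy can be coupled to merge once the environment, and then every agent, has jumped. Hence $J(\pi)$ can be estimated by simulation in polynomial time. A polynomial-time algorithm that returns a local policy within a factor $m^{1-\epsilon}$ of $J^{\loc}$ would therefore imply $\mathrm{NP}\subseteq\mathrm{BPP}$. In particular, barring this inclusion, the near-$1/2$ guarantee that \cite{source} gives at $\delta=0$ cannot be achieved in polynomial time when $S_0$ is nontrivial.

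\subsection{Centralized Policies}
\subsubsection{Construction}
With a coverage reward, wrong answers must make agents cover the same target, although no agent can check its own answer. We describe one stage for a QBF $\Psi$ of size $n$.

\emph{A linear final test.} Let $\varsigma=\lceil\sqrt{\log n}\rceil$ and $K=\lceil T^{1/\varsigma}\rceil=n^{o(1)}$. Let $\F$ be the smallest field of characteristic three with $|\F|\ge16(3T+2K\varsigma)$. Index the pairs of Lemma \ref{lem:ip} by points of $I^\varsigma$, where $I\subseteq\F$ has size $K$. Let $p_1$ and $p_2$ be the polynomials of degree below $K$ in each variable that interpolate $k\mapsto h[\alpha_k]$ and $k\mapsto h[\gamma_k]$, with value zero at unused points. Then
$$v^*(h)=\sum_{k\in I^\varsigma}p_1(k)p_2(k).$$

After the protocol outputs $v$, run the sum-check protocol \cite{lfkn} on the claim that this sum equals $v$. It uses $\varsigma$ messages of degree below $2K$ and ends with a claimed value of $p_1(\xi)p_2(\xi)$ at a uniform $\xi\in\F^\varsigma$. A false claim becomes true with probability at most $2K\varsigma/|\F|$. The prover then names a pair $y\in\F^2$ with the claimed product. Set $y=\bot$ if any check has failed, and let $y^*=(p_1(\xi),p_2(\xi))$.

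If $\Psi$ is true, some prover always achieves $y=y^*$. If $\Psi$ is false, every prover does so with probability at most $1/16$. For fixed $\xi$, the pair $y^*$ is linear in $h$.

\emph{Sketches.} Consider the indices $j=(\xi,\lambda)$, where $\xi\in\F^\varsigma$ and $\lambda:\F^2\to\F_3$ is $\F_3$-linear. Put $\zeta_j=\lambda(p_1(\xi),p_2(\xi))$. There are $2^{O(\log^{3/2}n)}$ indices, so Lemma \ref{lem:mv} assigns them vectors $u_j,v_j$ of dimension $d=n^{o(1)}$. For $r\in\{0,1\}^d$, let $\chi_l(r)=(-1)^{\langle r,v_l\rangle}$ and
$$G(r)=\sum_l\zeta_l\,\chi_l(r)\,(1,v_l)\in\F_3^{d+1}.$$
This sketch is $\F_3$-linear in $h$, so an automaton can accumulate it before $j$ is known.

The following identity comes from \cite{dg,lvw}. Since $1-\langle u_j,v_l\rangle$ vanishes modulo $3$ when $\langle u_j,v_l\rangle\in\{1,4\}$,
\begin{equation}
\label{eq:dg}
\chi_j(r)\,\langle G(r),(1,-u_j)\rangle=\zeta_j+\psi_j(r),
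\end{equation}
where
$$\psi_j(r)=\chi_j(r)\sum_{l:\langle u_j,v_l\rangle=3}\zeta_l\chi_l(r).$$
Let $r'=r+u_j\bmod2$. Passing from $r$ to $r'$ preserves $\chi_j$ and negates each $\chi_l$ in this sum. Hence $\psi_j(r')=-\psi_j(r)$.

\emph{Labels.} Let $\mathrm{sgn}(r)=1$ if $r$ precedes $r'$ lexicographically, and let $\mathrm{sgn}(r)=-1$ otherwise. For $y\in\F^2$ define
$$\Lambda_j(r,y)=\big(\{r,r'\},\ \mathrm{sgn}(r)(\zeta_j+\psi_j(r)-\lambda(y)-1)\big).$$
By \eqref{eq:dg}, this label can be computed from $r$, $G(r)$, $j$, and $y$. Its second coordinate equals
$$\mathrm{sgn}(r)\psi_j(r)+\mathrm{sgn}(r)\big(\lambda(y^*-y)-1\big),$$
and the first term is the same for $r$ and $r'$. The map $r\mapsto\Lambda_j(r,y)$ is therefore two-to-one if $\lambda(y^*-y)=1$, and injective otherwise.

\emph{The stage.} An \emph{identity} is a tuple $(r_1,\ldots,r_\ell)$ of vectors in $\{0,1\}^d$, where $\ell=O(\log n)$ is chosen below. There are $m_0=2^{d\ell}$ identities. An agent acts as the prover while its automaton runs the verifier, accumulates $G(r_1),\ldots,G(r_\ell)$, and records $\xi$. A final letter reveals independent uniform linear maps $\lambda_1,\ldots,\lambda_\ell$. The agent outputs $\bot$ if $y=\bot$, and otherwise outputs the labels $\Lambda_{(\xi,\lambda_k)}(r_k,y)$ for $k=1,\ldots,\ell$.

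\subsubsection{Analysis}
Let $\mathcal{O}$ be the set of outputs that arise from some identity with $y=y^*$. Let $\mathcal{B}$ be the set that arise with $y\ne y^*$, including $\bot$. Both sets depend only on the letters of the stage.

When $y=y^*$, distinct identities have distinct outputs, so $|\mathcal{O}|=m_0$. For a fixed $y\in\F^2\setminus\{y^*\}$, each $\lambda_k$ independently halves the number of outputs with probability $1/3$. Hence, for a suitable $\ell=O(\log n)$,
\begin{equation}
\label{eq:bad}
\mathbf{E}|\mathcal{B}|\le1+|\F|^2(5/6)^\ell m_0\le m_0/16.
\end{equation}

\begin{theorem}
\label{thm:coverage}
Fix $\epsilon\in(0,1)$. Suppose an algorithm approximates $J^*$ within a factor $2^{(\log N)^{1-\epsilon}}$ in time $2^{(\log N)^{O(1)}}$ for TI-MMDPs with coverage rewards. Then QBFs of size $n$ can be decided in time $2^{n^{o(1)}}$, and in particular ETH is false.
\end{theorem}

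\emph{Proof:} Run $t$ independent stages in sequence. There are $m=m_0^t$ agents, one for each choice of an identity in every stage. An agent's final state is the tuple of its $t$ outputs. If $\Psi$ is true, all final states can be made distinct, so $W^*=m$.

Suppose $\Psi$ is false. Group the agents by the set $Y\subseteq\{1,\ldots,t\}$ of stages in which $y\ne y^*$. If $|Y|<t/2$, the expected size of the group is at most $m\,16^{-(t-|Y|)}\le m4^{-t}$. If $|Y|\ge t/2$, the final states of the group lie in
$$\prod_{k\in Y}\mathcal{B}_k\times\prod_{k\notin Y}\mathcal{O}_k.$$
By \eqref{eq:bad} and independence, this set has expected size at most $m4^{-t}$. Summing over $Y$ gives $W^*\le m2^{-t}$. Since $m\ge2^t$, Lemma \ref{lem:embed} yields a gap of at least $2^{t-2}$ in $J^*$.

The states, letters, and actions of one stage have $n^{o(1)}$ bits. The instance therefore has size $N\le2^{tb}$ for some $b=n^{o(1)}$, and it can be built in time $2^{O(tb)}$. Take $t=b^{\lceil2/\epsilon\rceil}=n^{o(1)}$. Then $(\log N)^{1-\epsilon}\le t^{1-\epsilon/2}=o(t)$, so the algorithm separates the two cases in time $2^{n^{o(1)}}$. \hfill$\square$

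\section{Conclusions}
\label{sec:conclusion}
Transition independence and submodularity do not suffice for scalable planning when the agents share an uncontrolled environment. Unless $\mathrm{P}=\mathrm{PSPACE}$, the factor $m$ obtained by planning for one agent cannot be improved to $m^{1-\epsilon}$ in polynomial time. The same exponent governs the local policy problem with coverage rewards. Constant-factor guarantees for tracking and patrolling must therefore rest on further assumptions about the environment, the motion, or the reward.

These are worst-case results. The instances of Theorem \ref{thm:main} have local state spaces of size polynomial in $m$, with a degree that depends on $\epsilon$, and we do not settle the case of local state spaces of constant size. For centralized planning with coverage rewards, a gap remains between Theorem \ref{thm:coverage} and the upper bound $m$.

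\section*{Appendix}
\emph{Proof of Lemma \ref{lem:ip}:} We may assume that $\Psi$ is in prenex CNF and that each variable occurs at most three times. To arrange the latter, replace the occurrences of each variable by innermost existential copies, tied to it by a cycle of implications. The polynomial
$$\prod_{\text{clauses }c}\Big(1-\prod_{\text{literals }l\in c}(1-l)\Big),$$
in which $\neg x$ is read as $1-x$, agrees with the CNF on Boolean inputs. It has degree at most three in each variable.

As in \cite{shen}, interpret $\forall x$ as the operator $p\mapsto p|_{0}\,p|_{1}$ and $\exists x$ as $p\mapsto1-(1-p|_0)(1-p|_1)$, where $p|_b$ sets $x=b$. After each quantifier, insert the linearization $p\mapsto(1-x)p|_0+xp|_1$ for every variable $x$ quantified so far. This gives $T_0=n^{O(1)}$ operators whose composition evaluates to the truth value of $\Psi$. Every intermediate polynomial has degree at most three in each variable.

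The verifier holds a claimed value, initially $1$, and removes the operators from the outside in. For an operator on $x$, the prover sends a polynomial in $x$ of degree at most three. It is supposed to equal the next intermediate polynomial, with the other variables at their current values. The verifier applies the operator to it and compares the result with the claim. It then assigns a fresh coin to $x$ and takes the value of the sent polynomial at that coin as the new claim. At the end it compares the claim with the CNF polynomial, which it evaluates one literal at a time with two accumulators.

True formulas are always accepted when the prover is honest. In a round whose check is passed, a false claim becomes true with probability at most $3/|\F|$. False formulas are therefore accepted with probability at most $3T_0/|\F|$.

This verifier stores $O(1)$ field elements, except that it must look up an earlier coin at each linearization and at each literal. The positions $\gamma_1,\ldots,\gamma_{T_1}$ of these coins are fixed in advance. Replace lookup $k$ by a new round. The prover announces a value $\hat h_k$, a fresh coin $h[\alpha_k]$ is revealed, and the verifier uses $\hat h_k$ in place of $h[\gamma_k]$. The verifier maintains $\sum_kh[\alpha_k]\hat h_k$. It outputs this sum if all checks pass, and $\bot$ otherwise. Let $T=T_0+T_1$.

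If $\Psi$ is true, the honest prover obtains $v=v^*(h)$. Suppose $\Psi$ is false. The probability that all announcements are true and all checks pass is at most $3T_0/|\F|$. If some announcement is false and $v=v^*(h)$, then the partial sum of the terms $h[\alpha_k](\hat h_k-h[\gamma_k])$ is zero immediately after the last false announcement. For each $k$, the probability that announcement $k$ is false and leaves this partial sum at zero is at most $1/|\F|$. The total probability is at most $(3T_0+T_1)/|\F|\le3T/|\F|$. \hfill$\square$

\medskip
\emph{Proof of Lemma \ref{lem:code}:} Let $\mathbb{K}$ be the field with $q^{c+4}$ elements, and regard $\Omega$ as a subset of $\mathbb{K}$. Construct an irreducible polynomial $\varphi$ of degree $L$ over $\mathbb{K}$ \cite{shoup}. Identify $h\in\F_2^L$ with a polynomial of degree below $L$, let $h^{(j)}=h^{q^j}\bmod\varphi$, and define
$$g_p(h)=\big(h^{(0)}(p),\ldots,h^{(c)}(p)\big)\in Z=\mathbb{K}^{c+1}.$$
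As observed in \cite{cheraghchi}, this map is $\F_2$-linear because $q$ is a power of two. Put $\Delta=(L-1)(q-1)(c+1)\le q^3$.

Theorem 3.3 of \cite{guv} states that, for any $j\le q^{c+1}$ distinct polynomials of degree below $L$, the graphs taken over all $p\in\mathbb{K}$ have a union of size at least $j(|\mathbb{K}|-\Delta)$. Their overlap is thus at most $j\Delta$. Restricting to $\Omega$ cannot increase it, which proves (a).

For (b), solve a linear system to find a nonzero polynomial $Q(X_0,\ldots,X_c)$ over $\mathbb{K}$, of degree below $q$ in each variable, that vanishes at $z$ for every $(p,z)\in Y$. Such a polynomial exists because $q^{c+1}>|Y|$. If $|G_h\cap Y|>q^3$, then the univariate polynomial $Q(h^{(0)},\ldots,h^{(c)})$ has degree at most $\Delta$ and more than $\Delta$ roots, so it is zero. Reducing modulo $\varphi$ shows that $h$, viewed in the extension field defined by $\varphi$, is a root of $Q(X,X^q,\ldots,X^{q^c})$. This polynomial is nonzero and has degree below $q^{c+1}$. In characteristic two its roots can be found in deterministic polynomial time \cite{berlekamp}, and each root is then checked against $Y$. \hfill$\square$

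\end{document}
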